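# Optimal discrepancy rates for the simulation of monotone Markov chains with multi-dimensional state space

Claude

*Autonomous unpublished manuscript*

**Abstract**

El Haddad, Lécot, L'Ecuyer and Nassif analyzed a quasi-Monte Carlo method that advances $N$ sorted copies of a Markov chain in $\mathbb R^s$. For chains whose coordinates are updated separately by monotone maps, they bounded the star discrepancy of the states by $N^{-1/(s+1)}$, up to logarithms. We show that this exponent is sharp for their sort, and we replace the sort by a balanced splitting that costs $O(N\log^{s+1}N)$ operations per step. For the same chains and a fixed number of steps, the discrepancy added to the initial error is then $O(N^{-1/2})$ deterministically, and $O(N^{-3/4}\sqrt{\log N})$ in mean for a randomized version. Only the constants depend on $s$. Both orders are optimal in the worst case among all algorithms that use $N$ evaluations of the transition map. We also treat monotone chains whose coordinates share their random inputs.

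*Keywords:* Markov chain, star discrepancy, array-QMC, vector balancing, optimal rate.

## 1. Introduction

The distribution of a Markov chain after a given number of steps is usually estimated from $N$ simulated copies. Independent copies give an error of order $N^{-1/2}$. Array quasi-Monte Carlo (QMC) methods try to do better by advancing the copies together: at each step the states are sorted and matched with the points of a low-discrepancy set. Large gains are observed [11], but the proved rates deteriorate as the dimension of the state space grows.

We first fix the notation. Let $E=\prod_{i=1}^sE_i$ be a product of real intervals and $\mathcal U:=(0,1)^d$. The chain is

$$X_j=\varphi_j(X_{j-1},U_j),\qquad j\ge1,$$

where the maps $\varphi_j:E\times\mathcal U\to E$ are Borel and the $U_j$ are independent and uniform on $\mathcal U$. The law of $X_j$ is $P_j$. A simulation produces states $X^j=(x^j_k)_{0\le k<N}$, with empirical measure $\widehat P_j$. Its error is the *star discrepancy*

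$$D^\star(X^j;P_j):=\sup_{z\in E}|\widehat P_j(A_z)-P_j(A_z)|,\qquad A_z:=\{x\in E:\ x_i<z_i\text{ for all }i\}.$$

We write $\chi_A$ for the indicator of $A$, and $\Phi$ for the standard normal distribution function.

El Haddad, Lécot, L'Ecuyer and Nassif [7] work under two assumptions.

**(P)** We have $d=s$ and $\varphi_j(x,u)=(\varphi_{j,i}(x_i,u_i))_{1\le i\le s}$. Each $\varphi_{j,i}$ is strictly increasing in its second variable. For each $z\in E_i$ there is a monotone $g:E_i\to[0,1]$ such that $\varphi_{j,i}(x,u)<z$ if and only if $u<g(x)$.

**(V)** Each $P_j$ has a continuous density, and each $\chi_{A_z}\circ\varphi_j(\cdot,u)$ has Hardy–Krause variation at most 1.

They sort the states by successive coordinates. With low-discrepancy points and the best parameters, their Proposition 1 bounds $D^\star(X^J;P_J)-D^\star(X^0;P_0)$ by $JN^{-1/(s+1)}$ times a power of $\log N$.

Other work concerns mostly the variance of randomized methods. For $s=1$, L'Ecuyer, Lécot and Tuffin [10] obtained $O(N^{-3/2})$ with stratified points. For chains with $s$ separately updated coordinates, El Haddad, Lécot and L'Ecuyer [6] obtained $O(N^{-1-1/(2s)})$. Gerber and Chopin [8] proved a mean square error $o(N^{-1})$ for the Hilbert sort, which a recent account [9] lists as the best general rate. For Metropolis–Hastings chains, Du, Dick, Pan and Zhu [5] proved $O(N^{-1-1/(s+2)})$ under regularity conditions on the sorted array. By updating one coordinate at a time, they also proved $O(N^{-4/3})$ for product targets and additive test functions. We know of no rate for the joint distribution function, in this family of methods, whose exponent is independent of $s$.

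In the present work we determine the optimal rates for the chains of [7]. The table gives the error added to the initial one after $J$ steps, up to constants independent of $N$ and $J$.

| Method | Upper bound | Worst-case lower bound, $J=1$ |
|---|---|---|
| Sort of [7], with nets | $JN^{-1/(s+1)}$ | $N^{-1/(s+1)}$, for any point set |
| Balanced splitting, deterministic | $JN^{-1/2}$ | $N^{-1/2}$, for any deterministic algorithm |
| Balanced splitting, randomized (mean error) | $\sqrt{J\log N}\,N^{-3/4}$ | $\sqrt{\log N}\,N^{-3/4}$, for any randomized algorithm |

The last two lower bounds concern algorithms that learn the transition map through $N$ evaluations. The deterministic method thus guarantees the order that Monte Carlo attains on average, and the randomized method beats it in every dimension. The variance of $\widehat P_J(A_z)$ is $O(JN^{-3/2})$, as in dimension one. The last two upper bounds need only (P). They follow from a more general result, Proposition 1, which also covers the two option-pricing models used in [7].

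Sorting gives different inputs to neighbouring states, and in high dimension a state has no close neighbours. We require instead that the states sent to the two halves of an input cell have nearly the same distribution function. Repeated halving by low-discrepancy signs, dyadic decomposition of boxes, and pairings with few crossings are classical tools of discrepancy theory [12]; see [3] for a recent use of halving in QMC. The signs come from [4] and [1]. Expanding the error along the transition operators is standard for particle methods (see, e.g., [5]), and our general lower bound uses the usual bump-function technique [14]. What is new is the multi-level splitting of the copies, its analysis without logarithmic loss, and the resulting sharp rates.

## 2. The method

A function of several real variables is called *monotone* if it is nondecreasing or nonincreasing in each variable, in a direction that does not depend on the values of the others. An *orthant* is a set $A\subset E$ with $\chi_A(x)=\prod_ih_i(x_i)$, where the $h_i:E_i\to\{0,1\}$ are monotone. It is a *lower orthant* if they are all nonincreasing.

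For a nonempty set $L\subset\{1,\dots,s\}$, let $\mathcal F_L$ be the class of functions

$$f(x,u)=\prod_{i=1}^sh_i(x_i,u),\tag{1}$$

where each $h_i:E_i\times\mathcal U\to\{0,1\}$ is Borel and monotone, and $h_i$ does not depend on $u$ for $i\notin L$. Our assumption is the following.

**(M)** There are nonempty sets $L_j$ and a class $\mathcal O$ of orthants, containing the lower orthants, such that for all $j\ge1$, $A\in\mathcal O$ and $u\in\mathcal U$,

$$\chi_A\circ\varphi_j\in\mathcal F_{L_j}\qquad\text{and}\qquad\{x:\varphi_j(x,u)\in A\}\in\mathcal O.$$

For example, (M) holds with the class of all orthants if each component of $\varphi_j$ is a monotone function of $x_i$ and of the whole vector $u$. One may always take $L_j=\{1,\dots,s\}$.

Throughout, $N\ge2$ is an arbitrary integer. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $s$ and $d$. In operation counts, comparisons, arithmetic, elementary functions and random draws have unit cost.

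### 2.1. Generating the initial states

The initial states $X^0$ are arbitrary and fixed. Let $\overline P_J$ be the law at time $J$ of the exact chain started from $\widehat P_0$. The error due to the initial states is

$$e_0:=\sup_{z\in E}|\overline P_J(A_z)-P_J(A_z)|.$$

Under (P) and (V) we have

$$e_0\le D^\star(X^0;P_0).\tag{2}$$

Indeed, the Koksma inequality in [7, Lemma 1 and proof of Proposition 1] shows that one exact transition does not increase the star discrepancy of an empirical measure relative to the law of the chain. By the Glivenko–Cantelli theorem this extends to every probability measure, and (2) follows by induction.

Under (M) alone, the probability of reaching $A_z$ at time $J$, as a function of the starting point, is an average of indicators of orthants. Hence $e_0\le\sup_A|\widehat P_0(A)-P_0(A)|$, where $A$ ranges over the orthants. By inclusion–exclusion, this is at most $2^sD^\star(X^0;P_0)$ when no $E_i$ has a largest element.

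### 2.2. Transition

Let $x_0,\dots,x_{N-1}$ be the current states and put $L=L_j$. We construct inputs $u_0,\dots,u_{N-1}$ from the ranks of the coordinates of the states, and then replace each $x_k$ by $\varphi_j(x_k,u_k)$.

#### 2.2.1. Splitting the copies

The only *cell* of level 0 is $\mathcal U$. A cell $I$ of level $r$ is bisected along coordinate $1+(r\bmod d)$ into two cells $I^-$ and $I^+$ of level $r+1$. Put

$$R:=\Big\lceil\frac d{d+1}\log_2N\Big\rceil,\qquad W_r:=4^{R-r},\qquad \ell_r:=1+\log_2W_r\qquad(0\le r\le R).$$

At first all copies are attached to $\mathcal U$. For $r=0,\dots,R-1$ and each cell $I$ of level $r$, let $G_I$ be the group of copies attached to $I$, and proceed as follows.

1. For each $i\in L$, sort $G_I$ by the $i$th coordinate of the states. Cut the list into *batches of direction $i$*, each made of $W_r$ consecutive copies, except that the last may be shorter.
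2. Choose signs $\varepsilon_k=\pm1$, $k\in G_I$, by Lemma 1 below.
3. Attach copy $k$ to $I^+$ if $\varepsilon_k=1$, and to $I^-$ otherwise.

Let $I_r(k)$ be the cell of level $r$ to which copy $k$ is attached. In the *deterministic method*, $u_k$ is the centre of $I_R(k)$. In the *randomized method*, the $u_k$ are drawn independently and uniformly in the cells $I_R(k)$, and fresh random numbers are used for every group, level and step.

#### 2.2.2. Balancing the signs

Fix a group $G$ of level $r$ and write $W=W_r$, $\ell=\ell_r$. Within a batch $T$, rank the copies in each of the $s$ coordinates, breaking ties by index. This gives rank vectors $\rho(k)\in\{0,\dots,W-1\}^s$.

A *block* of $T$ is a nonempty set $\{k\in T:\rho(k)\in Q\}$, where $Q$ is a product of dyadic ranges $\{a2^h,\dots,(a+1)2^h-1\}$ with $0\le h<\ell$. Blocks are indexed by the direction, the batch and $Q$, and are regarded as distinct when their indices differ. They have two properties.

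- Each copy lies in at most $s\ell^s$ blocks.
- For any product of intervals $B$, the set $\{k\in T:x_k\in B\}$ is a disjoint union of at most $(2\ell)^s$ blocks of $T$.

For a block $S$, put $\varepsilon(S):=\sum_{k\in S}\varepsilon_k$.

**Lemma 1.** *(a) Signs can be computed deterministically so that $|\varepsilon(S)|\le C\ell^sW^{1/2-1/(2s)}$ for every block $S$.*

*(b) Random signs can be generated so that each $\varepsilon_k$ is uniform on $\{-1,1\}$ and, for all real numbers $\theta_S$,*

$$\mathbb E\exp\Big(\sum_S\theta_S\,\varepsilon(S)\Big)\le\exp\Big(C\ell^s\sum_S\theta_S^2\Big).$$

*Once the blocks are listed, the cost is $O(|G|\ell^s)$ in (b), and also in (a) when $|L|=1$. Otherwise the cost in (a) is polynomial in $|G|$ and $\ell^s$.*

*Proof.* (b) Given vectors $v_k$ of Euclidean norm at most 1, the algorithm of Aden-Ali [1, Theorem 1] produces signs for which $\sum_k\varepsilon_kv_k$ is a sum of three dependent standard Gaussian vectors. By Hölder's inequality,

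$$\mathbb E\exp\Big\langle\theta,\sum_k\varepsilon_kv_k\Big\rangle\le\exp(9|\theta|^2/2).$$

After a Gaussian initialization, the algorithm only takes inner products with each $v_k$ and adds multiples of $v_k$ to three stored vectors. Its cost is therefore linear in the dimension plus the number of nonzero entries. Apply it to $v_k=(s\ell^s)^{-1/2}(\chi_S(k))_S$, and multiply all the signs by one independent uniform sign. (The Gram–Schmidt walk [2] gives the same inequality, with another constant, in polynomial time.)

(a) By the Beck–Fiala theorem [4], if each element lies in at most $p$ sets, one can find in polynomial time signs whose sum over each set is less than $2p$ in absolute value. This gives $|\varepsilon(S)|<2s\ell^s$.

When $|L|=1$ the batches are disjoint, and there is a faster construction in each batch $T$. If $|T|$ is odd, set one copy aside and give it the sign $+1$. Then perform $n=\log_2W$ rounds, using the coordinates cyclically. In each round, every current part, of size $2a$ say, is divided into its $2\lfloor a/2\rfloor$ lowest and $2\lceil a/2\rceil$ highest copies in the coordinate of that round. At the end all nonempty parts are pairs.

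Say that a condition $\rho_i<y$ *separates* a part if it holds for some but not all of its copies. In a round that uses coordinate $i$, at most one of the two pieces of a separated part is separated. So the condition separates at most $2^{n-\lfloor n/s\rfloor}\le2W^{1-1/s}$ pairs. A block is defined by $2s$ such conditions or their negations, and hence separates at most $p:=4sW^{1-1/s}$ pairs.

We give opposite signs to the two members of each pair, treating the pairs one at a time. Let $y_S$ be the current sum over $S$, and $m_S$ the number of untreated pairs separated by $S$. With $\lambda=p^{-1/2}$, consider

$$\sum_S\cosh(\lambda y_S)(\cosh\lambda)^{m_S}.$$

The two choices for the next pair preserve this quantity on average, so one of them does not increase it. Finding that choice involves at most $2\ell^s$ terms. The initial value is at most $e^{1/2}W\ell^s$. At the end, therefore,

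$$|\varepsilon(S)|\le1+\sqrt p\,\log(2e^{1/2}W\ell^s)\le C\ell W^{1/2-1/(2s)}.\qquad\square$$

The blocks of a batch can be listed by one radix sort for each of the $\ell^s$ shapes of $Q$. There are $O(\log N)$ levels, and $\ell_r=O(\log N)$. A transition thus costs $O(N\log^{s+1}N)$ operations in the randomized method, and also in the deterministic method when $|L|=1$.

## 3. Convergence

### 3.1. The error of one transition

**Lemma 2.** *Partition a cube into a grid of $n_1\times\dots\times n_d$ boxes. A monotone function with values in $\{0,1\}$ is nonconstant on at most a fraction $\sum_l1/n_l$ of the boxes.*

*Proof.* After reflections, the function is nondecreasing. Arrange the boxes in diagonals, along which all indices increase by one. If the function takes the value 1 in a box, it equals 1 on all later boxes of that diagonal. So each diagonal contains at most one box on which it is nonconstant. Each diagonal starts at a box that has a minimal index, and such boxes form a fraction at most $\sum_l1/n_l$. $\square$

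For the cells of level $r$, this fraction is at most $2d\,2^{-r/d}$. Let $f_I(x)$ denote the mean of $f(x,\cdot)$ over $I$, and define

$$\Delta(f):=\sum_{0\le k<N}\big(f(x_k,u_k)-f_{\mathcal U}(x_k)\big).$$

**Lemma 3.** *For any states $x_0,\dots,x_{N-1}$ and any $f\in\mathcal F_L$, the deterministic method gives $|\Delta(f)|\le C2^R$. The randomized method gives*

$$\mathbb E\,e^{\lambda\Delta(f)}\le\exp(C2^R\lambda^2)\qquad\text{for }|\lambda|\le c.$$

*Proof.* Write $f$ as in (1), and put

$$\Delta_r(f):=\sum_k\big(f_{I_r(k)}(x_k)-f_{\mathcal U}(x_k)\big)\qquad(0\le r\le R),$$

so that $\Delta_0=0$. For a cell $I$, let $n_i(I)$ be the number of $k\in G_I$ for which $h_i(x_{k,i},\cdot)$ is nonconstant on $I$. Let $M_{r,i}$ be the sum of $n_i(I)$ over the cells of level $r$, and put

$$B_r:=\sum_{i\in L}\Big(2^{r+1}+\frac{M_{r,i}}{W_r}\Big).$$

*Step 1: the increment from one level to the next.* For $r<R$,

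$$\Delta_{r+1}(f)-\Delta_r(f)=\frac12\sum_{I\text{ of level }r}\ \sum_{k\in G_I}\varepsilon_k\,(f_{I^+}-f_{I^-})(x_k).$$

The function $f_{I^+}-f_{I^-}$ is the mean, over $(u,u')\in I^+\times I^-$, of

$$f(x,u)-f(x,u')=\sum_{i\in L}\big(h_i(x_i,u)-h_i(x_i,u')\big)\prod_{l<i}h_l(x_l,u')\prod_{l>i}h_l(x_l,u).$$

Up to sign, the $i$th term is the indicator of a product of intervals. The copies of $G_I$ whose $i$th coordinate lies in the $i$th interval are consecutive in direction $i$, and there are at most $n_i(I)$ of them. They therefore meet at most $2+n_i(I)/W_r$ batches of that direction.

Decompose the $i$th term into blocks of these batches, and average over $(u,u')$. We obtain

$$\Delta_{r+1}(f)-\Delta_r(f)=\sum_S\theta_S\,\varepsilon(S),\qquad|\theta_S|\le1,\qquad\sum_S|\theta_S|\le(2\ell_r)^sB_r.\tag{3}$$

Here $S$ runs over the blocks of all groups of level $r$. The coefficients are determined before the signs of that level are chosen.

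Also, $\Delta(f)-\Delta_R(f)$ is the sum of the terms $f(x_k,u_k)-f_{I_R(k)}(x_k)$. Such a term vanishes unless some $h_i(x_{k,i},\cdot)$ is nonconstant on $I_R(k)$. This happens for at most $\sum_{i\in L}M_{R,i}\le B_R$ copies.

*Step 2: bounding $B_r$ by errors of the same kind.* For $i\in L$, let $h_{r,i}^+(x,u)$ and $h_{r,i}^-(x,u)$ be the maximum and minimum of $h_i(x_i,\cdot)$ over the cell of level $r$ that contains $u$. These functions are monotone, so they belong to $\mathcal F_L$. By their definition and Lemma 2,

$$M_{r,i}=\sum_k(h^+_{r,i}-h^-_{r,i})_{I_r(k)}(x_k)\le2dN2^{-r/d}+\Delta_r(h^+_{r,i})-\Delta_r(h^-_{r,i}).$$

Since $N\le2^{R(1+1/d)}$, we have $N2^{-r/d}\le2^{R+(R-r)/d}\le2^rW_r$. Hence, for $0\le r\le R$,

$$B_r\le C2^r+\frac1{W_r}\sum_{i\in L}\big(\Delta_r(h^+_{r,i})-\Delta_r(h^-_{r,i})\big).\tag{4}$$

*Step 3: the deterministic method.* Let $D_r:=\sup_{f\in\mathcal F_L}|\Delta_r(f)|$. By (4), $B_r\le C(2^r+D_r/W_r)$. By (3) and Lemma 1(a),

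$$|\Delta_{r+1}(f)-\Delta_r(f)|\le C\ell_r^{2s}W_r^{1/2-1/(2s)}B_r\le CW_r^{1/2-1/(4s)}B_r.$$

As $2^rW_r^{1/2}=2^R$, it follows that

$$D_{r+1}\le\big(1+CW_r^{-1/2}\big)D_r+C2^RW_r^{-1/(4s)}.$$

The sums over $r$ of $W_r^{-1/2}$ and of $W_r^{-1/(4s)}$ are bounded independently of $R$. Since $D_0=0$, we get $D_R\le C2^R$. Finally, $|\Delta(f)|\le D_R+B_R\le C2^R$.

*Step 4: the randomized method.* Put $\Delta_{R+1}:=\Delta$, and let $\mathcal G_r$ be generated by the random choices made at levels below $r$. Then $B_r$ is $\mathcal G_r$-measurable, and for all real $\tau$,

$$\mathbb E\big[e^{\tau(\Delta_{r+1}(f)-\Delta_r(f))}\,\big|\,\mathcal G_r\big]\le\exp(C_0\ell_r^{2s}B_r\tau^2)\qquad(0\le r\le R),$$

with $C_0=C_0(s)$. For $r<R$ this follows from (3), Lemma 1(b) and the conditional independence of the groups. For $r=R$ it is Hoeffding's lemma.

Put $\Gamma:=C_0\sum_{r=0}^R\ell_r^{2s}B_r$. Successive conditioning gives $\mathbb E\exp(2\tau\Delta(f)-4\tau^2\Gamma)\le1$. By the Cauchy–Schwarz inequality,

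$$\mathbb E\,e^{\tau\Delta(f)}\le\big(\mathbb E\,e^{4\tau^2\Gamma}\big)^{1/2}.\tag{5}$$

The functions $h^\pm_{r,i}$ are constant in $u$ on the cells of level $r$, so $\Delta_r(h^\pm_{r,i})=\Delta(h^\pm_{r,i})$. Moreover, $\sum_r\ell_r^{2s}2^r\le C2^R$ and $\sum_r\ell_r^{2s}/W_r\le C$. Thus (4) yields

$$\Gamma\le C_12^R+\sum_\nu a_\nu\Delta(f_\nu),\qquad\sum_\nu|a_\nu|\le C_2.$$

Here the sum is finite, the numbers $a_\nu$ and the functions $f_\nu\in\mathcal F_L$ are not random, and $C_1,C_2$ depend only on $s$ and $d$.

For $\lambda\ge0$, define

$$\Lambda(\lambda):=\sup\big\{\log\mathbb E\,e^{\tau\Delta(f)}:\ |\tau|\le\lambda,\ f\in\mathcal F_L\big\}.$$

This function is nondecreasing and at most $\lambda N$. By (5) and the convexity of the exponential,

$$\Lambda(\lambda)\le2C_12^R\lambda^2+\tfrac12\Lambda(4C_2\lambda^2).$$

If $\lambda\le1/(4C_2)$, the last term is at most $\Lambda(\lambda)/2$. Hence $\Lambda(\lambda)\le4C_12^R\lambda^2$. $\square$

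### 3.2. The error after $J$ transitions

**Proposition 1.** *Assume (M), and let $J\ge1$.*

*(a) The deterministic method satisfies*

$$D^\star(X^J;P_J)\le e_0+CJ\,N^{-1/(d+1)}.$$

*(b) In the randomized method, each copy has the law of the chain started at its initial state. Moreover,*

$$\mathbb E\,D^\star(X^J;P_J)\le e_0+C\sqrt{J\log N}\;N^{-\frac12-\frac1{2(d+1)}},$$

*and $\operatorname{Var}\widehat P_J(A)\le CJN^{-1-1/(d+1)}$ for every $A\in\mathcal O$.*

*Proof.* Fix $A\in\mathcal O$. Put $v_J:=\chi_A$ and $v_{j-1}(x):=\int_{\mathcal U}v_j(\varphi_j(x,u))\,du$. If $\Delta^j$ denotes the functional $\Delta$ at step $j$, then

$$Z(A):=N\big(\widehat P_J(A)-\overline P_J(A)\big)=\sum_{j=1}^J\Delta^j(v_j\circ\varphi_j).$$

For fixed inputs at times $j+1,\dots,J$, the states at time $j$ that lead to $A$ form a member of $\mathcal O$, by (M). So $v_j$ is an average of indicators of members of $\mathcal O$, and $v_j\circ\varphi_j$ is an average of members of $\mathcal F_{L_j}$. Lemma 3 gives $|Z(A)|\le CJ2^R$ for the deterministic method. Since $2^R<2N^{d/(d+1)}$, this proves (a).

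In the randomized method, each sign is uniform given the earlier levels. So each $u_k$ is uniform on $\mathcal U$ given the earlier steps, which proves the first claim of (b). Lemma 3, Jensen's inequality and successive conditioning give

$$\mathbb E\,e^{\lambda Z(A)}\le\exp(CJ2^R\lambda^2)\qquad(|\lambda|\le c).\tag{6}$$

Expanding at $\lambda=0$ gives the variance bound.

It remains to take the supremum over $z$. For each $i$, consider the quantiles $q$ of orders $1/N,\dots,(N-1)/N$ of the $i$th marginal of $\overline P_J$. The sets $(-\infty,q)$ and $(-\infty,q]$, together with $\emptyset$ and $\mathbb R$, form a family of at most $2N$ sets. Every $(-\infty,z_i)$ lies between two of them whose marginal masses differ by at most $1/N$. Hence

$$\sup_z|Z(A_z)|\le s+\max_A|Z(A)|,$$

where the maximum is over a fixed family of at most $(2N)^s$ lower orthants. By (6), for $0<\lambda\le c$,

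$$\mathbb E\max_A|Z(A)|\le\lambda^{-1}\log\big(2(2N)^s\big)+CJ2^R\lambda.$$

We take $\lambda=c\sqrt{\log N/(J2^R)}$, which is allowed because $\log N\le\sqrt N\le2^R$. This gives $\mathbb E\sup_z|Z(A_z)|\le C\sqrt{J2^R\log N}$, and (b) follows. $\square$

For the chains of [7], we perform each step as $s$ successive transitions. The $i$th of these changes only coordinate $i$, and has $d=1$ and $L=\{i\}$.

**Corollary 1.** *Assume (P). The deterministic and randomized methods, applied in this way, satisfy respectively*

$$D^\star(X^J;P_J)\le e_0+CJN^{-1/2},\qquad\mathbb E\,D^\star(X^J;P_J)\le e_0+C\sqrt{J\log N}\,N^{-3/4},$$

*where $C$ depends only on $s$. In the randomized case, $\operatorname{Var}\widehat P_J(A_z)\le CJN^{-3/2}$. Each step uses $N$ evaluations of each $\varphi_{j,i}$ and $O(N\log^{s+1}N)$ other operations. If (V) also holds, then $e_0\le D^\star(X^0;P_0)$.*

*Proof.* We check (M) with the class of all orthants. It suffices to show that $h\circ\varphi_{j,i}$ is monotone for each monotone $h:E_i\to\{0,1\}$.

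For $h=\chi_{(-\infty,z)}$ with $z\in E_i$, this composition is the indicator of $\{u<g(x)\}$, which is monotone. Every other nonincreasing $h$ is either constant or a pointwise limit of such functions. Pointwise limits of monotone functions are monotone, as one sees along a subsequence with fixed directions. If $h$ is nondecreasing, consider $1-h$.

Now apply Proposition 1 with $d=1$ and $sJ$ transitions, and use (2). $\square$

### 3.3. The exact rate of the sort by successive coordinates

We recall the method of [7]. Let $N=b^m$ with $m=d_1+\dots+d_s$. The states receive labels $a=(a_1,\dots,a_s)$, $0\le a_i<b^{d_i}$. The labelling is such that $x_{a,i}\le x_{a',i}$ whenever $a$ and $a'$ agree before position $i$ and $a_i<a'_i$.

Step $j+1$ uses a set $Y^j$ of $N$ points $(y',y'')\in[0,1)^s\times(0,1)^s$. Exactly one of them has $y'$ in each box $\mathcal I_a:=\prod_i[a_ib^{-d_i},(a_i+1)b^{-d_i})$, and its part $y''$ advances the state labelled $a$. We refer to [13] for $(t,m,s)$-nets. Put

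$$\eta:=b^{-d_1}+\dots+b^{-d_{s-1}}+b^{-d_s/2}.$$

The product of the first $s-1$ terms and the square of the last is $1/N$, so $\eta\ge N^{-1/(s+1)}$. The choice $d_i=\lfloor m/(s+1)\rfloor$ for $i<s$ attains this order.

**Proposition 2.** *(a) Assume (P) and (V), and let each $Y^j$ be a $(t,m,2s)$-net in base $b$. Then the method of [7] satisfies*

$$D^\star(X^J;P_J)\le D^\star(X^0;P_0)+C(b,t,s)\,J\eta.$$

*(b) Consider the Gaussian random walk $\varphi_{j,i}(x,u)=x+\Phi^{-1}(u)$. For any $b$, $d_1,\dots,d_s$ and $Y^0$, there are $P_0$ and $X^0$ such that (P) and (V) hold, $D^\star(X^0;P_0)\le s/N$, and the method of [7] gives $D^\star(X^1;P_1)\ge\eta/(9s)$.*

*Proof.* (a) In this part, $C$ depends on $b,t,s$. By [7, (17)–(19)], one step increases the star discrepancy by at most the supremum of the local discrepancies of $Y^j$ on sets of the form

$$Q=\bigcup_a\mathcal I_a\times\prod_{i=1}^s[0,g_i(x^j_{a,i})),$$

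with monotone $g_i$.

For each $i<s$, replace $g_i(x^j_{a,i})$ by its minimum, or by its maximum, over the labels with the same $(a_1,\dots,a_i)$. This defines sets $Q^-\subset Q\subset Q^+$. For fixed $(a_1,\dots,a_{i-1})$, the ranges of values belonging to different $a_i$ have disjoint interiors. So the volume of $Q^+\setminus Q^-$ is at most $\sum_{i<s}b^{-d_i}$.

Fix $(a_1,\dots,a_{s-1})$. The corresponding part of $Q^\pm$ is the product of three sets: an elementary interval of volume $b^{d_s-m}$, a box $B$ in $(y''_1,\dots,y''_{s-1})$, and a set $H$ with monotone indicator in the $(y'_s,y''_s)$-plane.

We may assume $d_s\ge t$, since otherwise the claim is trivial. Put $l_0=\lfloor(d_s-t)/2\rfloor$. By Lemma 2, $H$ is a disjoint union of at most $2b^{l+1}$ $b$-adic squares of side $b^{-l}$ for each $0\le l\le l_0$, and of a remainder covered by at most $2b^{l_0}$ squares of side $b^{-l_0}$.

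Over a square of side $b^{-l}$ there are exactly $b^{d_s-2l}$ points. Their coordinates $(y''_1,\dots,y''_{s-1})$ form a $(t,d_s-2l,s-1)$-net. By the discrepancy bound for nets [13, Section 4.1], the number of them in $B$ differs from $b^{d_s-2l}\operatorname{vol}(B)$ by at most $C(d_s-2l+1)^s$. (This difference is zero if $s=1$.) The total counting error for this part of $Q^\pm$ is therefore at most

$$C\sum_{l=0}^{l_0}b^l(d_s-2l+1)^s+2b^{d_s-l_0}\le Cb^{d_s/2}.$$

Summing over the $b^{m-d_s}$ parts and dividing by $N$ proves (a).

(b) Fix $i$, and let $u_a$ be the $i$th input given to label $a$. Put $\gamma_a=\Phi(-x_{a,i})$. If $z_i=0$ and the other coordinates of $z$ tend to $+\infty$, then $N(\widehat P_1-\overline P_1)(A_z)$ tends to

$$\Psi(\gamma):=\sum_a\big(\mathbf 1\{u_a<\gamma_a\}-\gamma_a\big).$$

Call $\gamma\in(0,1)^N$ *admissible* if $\gamma_a\ne u_a$ for all $a$, and $\gamma_a\ge\gamma_{a'}$ whenever $a,a'$ agree before position $i$ and $a_i<a'_i$.

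The function $\Psi$ is continuous at an admissible $\gamma$, so we may perturb $\gamma$ to an admissible vector with distinct entries. Choose the other coordinates of the states to be distinct and compatible with the labels. The sort then returns exactly these labels.

Let $P_0$ be the convolution of $\widehat P_0$ with a continuous density of very small support. Then (P) and (V) hold, $D^\star(X^0;P_0)\le s/N$, and $P_1$ is arbitrarily close to $\overline P_1$ in total variation. So we can make $ND^\star(X^1;P_1)$ exceed any number less than $|\Psi(\gamma)|$.

If $i<s$, take $\gamma_a=\delta$ when $a_i>0$, and $\gamma_a=u_a\pm\delta$ when $a_i=0$. For small $\delta>0$, the two choices of sign give admissible vectors whose values of $\Psi$ differ by $(1-2\delta)Nb^{-d_i}$.

If $i=s$, put $n=b^{d_s}$ and $q=\lfloor\sqrt n\rfloor$. For each $(a_1,\dots,a_{s-1})$, cut the $n$ labels into $q$ consecutive runs of length at least $q$. On the $p$th run, let $\gamma_a$ be a constant in the interval $(1-p/q,\,1-(p-1)/q)$. As a function of this constant, the contribution of the run either has a jump of size at least 1, or is affine with slope at most $-q$. In both cases two admissible choices change it by at least $1/2$. We obtain two admissible vectors whose values of $\Psi$ differ by at least $Nq/(2n)\ge Nb^{-d_s/2}/4$.

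Choosing $i$ according to the largest term of $\eta$, we find an admissible $\gamma$ with $|\Psi(\gamma)|\ge N\eta/(8s)$. $\square$

### 3.4. Lower bounds for all algorithms

We now consider any algorithm that knows $P_0$, evaluates $\varphi_1$ at no more than $N$ adaptively chosen points, and returns an estimate of $P_1(A_z)$ for every $z$. Its *error* is the largest absolute error over $z$. The output need not be an empirical measure, and computation is free.

**Proposition 3.** *Let $P_0$ be the standard Gaussian law on $E=\mathbb R^s$.*

*(a) Over the chains satisfying (M), every deterministic algorithm has worst-case error at least $cN^{-1/(d+1)}$. Every randomized algorithm has worst-case mean error at least $c\sqrt{\log N}\,N^{-\frac12-\frac1{2(d+1)}}$.*

*(b) Over the chains satisfying (P) and (V), the corresponding lower bounds are $cN^{-1/2}$ and $c\sqrt{\log N}\,N^{-3/4}$.*

*Proof.* First let $s=1$. Put $n=d+1$ and $q=\lceil KN^{1/n}\rceil$, where $K$ is a large constant depending on $d$. Fix a smooth $\psi:\mathbb R^n\to[0,1/4]$, supported in $\{\|y\|_1<1/4\}$, with $\psi(0)>0$ and all first partial derivatives bounded by $1/2$ in absolute value.

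For $a\in\{0,\dots,q-1\}^n$, let $y^a$ have coordinates $(a_l+\frac12)/q$, and put $|a|=\sum_la_l$. Given signs $\sigma_a$, define

$$F_\sigma(y):=y_1+\dots+y_n+\frac1q\sum_a\sigma_a\,\psi\big(q(y-y^a)\big),$$

$$\varphi_1(x,u):=F_\sigma\big(x,\Phi^{-1}(u_1),\dots,\Phi^{-1}(u_d)\big).$$

The bumps have disjoint supports, so the partial derivatives of $F_\sigma$ lie in $[1/2,3/2]$. Hence (M) holds. If $d=1$, then (P) and (V) also hold. The continuity of the density of $X_1$ follows because $(y_1,y_2)\mapsto(y_1,F_\sigma(y))$ is a diffeomorphism that is linear outside a compact set.

We have $X_1=F_\sigma(Y)$, with $Y$ standard Gaussian in $\mathbb R^n$. Put $z_p:=(p+n/2)/q$. On the support of bump $a$, the function $F_\sigma$ is within $1/(2q)$ of $z_{|a|}$. Therefore

$$P_1(A_{z_p})=\kappa_p-\sum_{|a|=p}\sigma_aw_a,$$

where $\kappa_p$ does not depend on $\sigma$, and

$$w_a=\tfrac12\,\mathbb P\Big(|Y_1+\dots+Y_n-z_{|a|}|<q^{-1}\psi\big(q(Y-y^a)\big)\Big)\ge w:=cq^{-n}.$$

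There are at least $q/3$ integers $p$ with $q/2\le p<q$. For each of them, the *layer* $\{a:|a|=p\}$ has $\binom{p+d}d\ge2\nu$ elements, where $\nu:=(q/2)^d/(2\,d!)$. An evaluation depends on at most one sign, and we may suppose that it reveals this sign. For large $K$ we have $N/\nu\le q/6$. So when the algorithm stops, at least $q/6$ layers have at least $\nu$ unrevealed signs each.

For a deterministic algorithm, set the unrevealed signs of one such layer all to $+1$, or all to $-1$. The output is the same in both cases, while the two values of $P_1(A_{z_p})$ differ by at least $2\nu w\ge c/q$. This proves the first bound.

For a randomized algorithm, take the $\sigma_a$ independent and uniform. Condition on the algorithm's random numbers and on the revealed signs; the other signs remain independent and uniform. In each of the above layers, the error at $z_p$ is a constant plus a sum $\xi_p$ of at least $\nu$ terms $\pm w_a$. The $\xi_p$ are independent.

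Let $l=\lfloor\log_{16}q\rfloor$, so that $1\le l\le\nu$ for large $K$. Divide $\xi_p$ into $l$ sums, each with at least $\nu/(2l)$ terms. By the Paley–Zygmund inequality and symmetry, each sum is at least $\frac12w\sqrt{\nu/(2l)}$ with probability at least $3/32$. Hence

$$\mathbb P\Big(\xi_p\ge\tfrac12w\sqrt{\nu l/2}\Big)\ge16^{-l}\ge1/q,$$

and the same holds for $-\xi_p$. With probability at least $1-e^{-1/6}$, some layer thus has an error of at least

$$\tfrac12w\sqrt{\nu l/2}\ge c\,q^{-(d+2)/2}\sqrt{\log q}.$$

This lower bound for the average over $\sigma$ proves the second bound.

For $s>1$, use this map for the first coordinate. In (a), leave the other coordinates fixed. In (b), use the construction with one input, and let the other coordinates perform independent Gaussian random walks. Taking $z_2=\dots=z_s=0$ multiplies the probabilities above by $2^{1-s}$. $\square$

For this $P_0$, applying $\Phi^{-1}$ to the coordinates of a Halton set gives initial states with $e_0=O(N^{-1}\log^sN)$ [13]. The orders in $N$ in Proposition 1 and Corollary 1 are therefore optimal, including the factor $\sqrt{\log N}$.

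## 4. Examples

The first two models below are the test cases of [7], where they lie outside the convergence theorem. In all three examples the initial state is deterministic, so $e_0=0$, and each transition has $d=1$. Proposition 1 then gives a star discrepancy $O(JN^{-1/2})$ for the deterministic method, and $O(\sqrt{J\log N}\,N^{-3/4})$ in mean for the randomized method.

### 4.1. Asian option

Let $\log S_j=\log S_{j-1}+\xi_j(U_j)$, where $\xi_j$ is the quantile function of the Gaussian increment. For a maturity of $J$ steps, put

$$T_j:=\frac1J\Big(\sum_{h=1}^j\log S_h+(J-j)\log S_j\Big).$$

Then $T_j=T_{j-1}+\frac{J-j+1}J\,\xi_j(U_j)$. Both coordinates of $(\log S_j,T_j)$ are advanced monotonically by the same input, so (M) holds. Since $e^{T_J}$ is the geometric mean of the prices, the bounds apply to the joint distribution of the final price and this mean.

### 4.2. Correlated assets

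The logarithms of $s$ correlated geometric Brownian motions, observed at fixed dates, evolve by

$$X_j=X_{j-1}+\mu_j+\sum_{l=1}^s\beta_{j,l}\,\Phi^{-1}(U_{j,l}),$$

with fixed vectors $\mu_j,\beta_{j,l}\in\mathbb R^s$. Add the $s$ random terms in $s$ successive transitions. Each satisfies (M) with $d=1$, whatever the signs of the entries of $\beta_{j,l}$.

As an application, the payoff $(K-\max_iS_i)^+$ is the integral over $0<y<K$ of the indicator of $\{S_i<y\text{ for all }i\}$. By Minkowski's inequality, its randomized estimator is unbiased with variance at most $CK^2JN^{-3/2}$, for any number of assets.

### 4.3. Queues in tandem

Consider $s$ single-server queues in series, the first of which never runs out of customers. Let $x_i\ge0$ be the latest departure time from queue $i$, and put $x_0=0$. One customer is processed by the $s$ successive transitions

$$x_i\leftarrow\max(x_{i-1},x_i)+\tau_i(u),\qquad i=1,\dots,s,$$

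where $\tau_i$ is the quantile function of the service time. For a nonincreasing $h$ with values in $\{0,1\}$,

$$h\big(\max(x_{i-1},x_i)+\tau_i(u)\big)=h\big(x_{i-1}+\tau_i(u)\big)\,h\big(x_i+\tau_i(u)\big).$$

So (M) holds with the class of lower orthants, although the coordinates interact.

## 5. Conclusion

For the chains studied in [7], the sort by successive coordinates has worst-case discrepancy of exact order $N^{-1/(s+1)}$. Balanced splitting reduces this to $N^{-1/2}$ deterministically, and to $N^{-3/4}\sqrt{\log N}$ in mean, at nearly linear cost and in every dimension. No algorithm with the same number of evaluations has a better worst-case order.

Our constants grow quickly with $s$, and we have not run numerical experiments, so the sample size at which the gain appears is unknown. The lower bounds concern the order in $N$ and not the dependence on $J$. When several coordinates share an input, our deterministic method has polynomial rather than nearly linear cost. Chains that do not satisfy (M) remain to be analyzed.

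## References

[1] I. Aden-Ali, Optimal online discrepancy minimization in linear time, arXiv:2607.04388 (2026).

[2] N. Bansal, D. Dadush, S. Garg, S. Lovett, The Gram–Schmidt walk: a cure for the Banaszczyk blues, Theory Comput. 15 (2019) 1–27.

[3] N. Bansal, H. Jiang, Quasi-Monte Carlo beyond Hardy–Krause, arXiv:2408.06475 (2024).

[4] J. Beck, T. Fiala, "Integer-making" theorems, Discrete Appl. Math. 3 (1981) 1–8.

[5] J. Du, J. Dick, Z. Pan, H. Zhu, Fixed-horizon error rates for Array-RQMC Metropolis–Hastings, arXiv:2610.36431 (2026).

[6] R. El Haddad, C. Lécot, P. L'Ecuyer, Simple stratified sampling for simulating multi-dimensional Markov chains, Les Cahiers du GERAD G-2023-68 (2023).

[7] R. El Haddad, C. Lécot, P. L'Ecuyer, N. Nassif, Quasi-Monte Carlo methods for Markov chains with continuous multi-dimensional state space, Math. Comput. Simulation 81 (2010) 560–567.

[8] M. Gerber, N. Chopin, Sequential quasi Monte Carlo, J. R. Stat. Soc. Ser. B 77 (2015) 509–579.

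[9] V. N. P. Ho, A. B. Owen, Walk on spheres and Array-RQMC, arXiv:2605.12844 (2026).

[10] P. L'Ecuyer, C. Lécot, B. Tuffin, A randomized quasi-Monte Carlo simulation method for Markov chains, Oper. Res. 56 (2008) 958–975.

[11] P. L'Ecuyer, D. Munger, C. Lécot, B. Tuffin, Sorting methods and convergence rates for Array-RQMC: some empirical comparisons, Math. Comput. Simulation 143 (2018) 191–201.

[12] J. Matoušek, Geometric Discrepancy: An Illustrated Guide, Springer-Verlag, Berlin, 1999.

[13] H. Niederreiter, Random Number Generation and Quasi-Monte Carlo Methods, SIAM, Philadelphia, 1992.

[14] E. Novak, Deterministic and Stochastic Error Bounds in Numerical Analysis, Lecture Notes in Math. 1349, Springer-Verlag, Berlin, 1988.
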